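# Mismatched Estimation and Quantum Relative Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite-power signal, classical or bosonic, is observed in classical, thermal or vacuum Gaussian noise, together with quantum side information. The joint state is ρ, but the least-squares estimator is designed for σ. The error is an operator, so its mean square depends on an ordering parameter. We prove that the excess mean-square error, integrated over the signal-to-noise ratio and averaged uniformly over orderings, is what must be added to the relative entropy of the side information to obtain $D(\rho\|\sigma)$. Verdú's Gaussian formula and the Poisson formula of Atar and Weissman are both special cases. For finite-power signals we also obtain an I-MMSE relation for Holevo information, a formula for conditional mutual information, and two-sided bounds on conditional entropy that are exact for thermal and two-mode squeezed states. Finally, consider an observable of norm at most one in finite dimensions, with conditional relative entropy Δ. Its ordering-averaged excess error is at most 2Δ, while the worst-case excess error of the mismatched optimal measurement has exact order $\Delta\log(1/\Delta)$ as $\Delta\to0$.**

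***Index Terms*—Bosonic channels, conditional mutual information, Holevo information, minimum mean-square error (MMSE), Poisson channel, quantum relative entropy.**

## I. Introduction

Relative entropy is the price of a wrong prior in Gaussian denoising. Suppose that a real random variable with law $P$ is observed at signal-to-noise ratio (SNR) γ and estimated by the conditional mean computed under $Q$. For laws with finite second moments, Verdú [1] proved that, in nats,

$$D(P\|Q)=\frac12\int_0^\infty[\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)]\,d\gamma. \tag{1}$$

This identity contains the I-MMSE relation of [2]. Building on [3], Atar and Weissman [4] found the same formula for photon counting, with half the squared error replaced by

$$\ell(x,y)=x\log(x/y)-x+y. \tag{2}$$

The semimartingale channels of [5] use the two losses side by side.

In [1, Sec. VII] the variables cease to commute. There the right side of (1) serves as a definition, since free probability had no agreed relative entropy. Quantum theory does have one, namely $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. It also has its own Gaussian noise, the vacuum and thermal fluctuations of an optical channel. We may therefore ask whether (1) remains a theorem when the signal, the noise and the side information are quantum.

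The closest results we know are the following.

- Tsang [6] identifies the regret of a mismatched quantum filter with the classical relative entropy of the measurement record. Quantum relative entropy enters as an upper bound.
- The quantum de Bruijn identities [7], [8] and the entropy production formulas of [9] express the derivative of an entropy as a Fisher information. Lemma 4 below is of this type.
- Integrals of quadratic forms represent relative entropy [10], and its loss under a channel has exact integral representations [11].
- Comparisons of estimators and comparisons of relative entropies are related in [12], [13].

We know of no identity between quantum relative entropy and the cost of estimating a signal with the wrong prior state.

The right notion of error is suggested by the entropy $g(x)=(x+1)\log(x+1)-x\log x$ of a thermal mode. It satisfies

$$g(x)=\int_0^1\log\big(e(x+u)\big)\,du,\qquad g(x+y)-g(y)=\int_0^1\log\Big(1+\frac{x}{y+u}\Big)du. \tag{3}$$

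Here $y+u$ is the expectation of $uNN^*+(1-u)N^*N$ for a noise mode $N$ with $y$ photons. So the capacity formula for the thermal channel is Shannon's formula averaged over operator orderings. This paper shows that the same average extends (1) to all finite-power states, Gaussian or not.

Section II states the formula and derives the Gaussian and Poisson identities from it. Section III contains the proof. Section IV treats entropy and mutual information, and Section V gives the entropy bounds. Section VI determines what is lost when the estimate must be the outcome of a measurement. It also shows that the average over orderings cannot be replaced by the measured error.

## II. New Formula

The *signal* $A$ is a vector $X=(X_1,\dots,X_n)$ with $[X_j,X_k^*]=c\,\delta_{jk}$. It is either a classical vector in $\mathbb C^n$ ($c=0$) or the annihilation operators of $n$ modes ($c=1$). The *side information* $B$ is a quantum system with a separable Hilbert space, possibly trivial. If $c=0$, a state of $AB$ is a law for $X$ together with a conditional state of $B$. A state has *finite power* if $\sum_j\rho(X_j^*X_j)<\infty$.

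The *noise* $N$ is independent of $AB$ and has independent, centered, circular Gaussian components with

$$\langle N_j^*N_j\rangle=\nu_0,\qquad \langle N_jN_j^*\rangle=\nu_1,\qquad 0\le\nu_0\le\nu_1,\quad \nu_1>0 .$$

Put $b=\nu_1-\nu_0$ and $\nu_u=(1-u)\nu_0+u\nu_1$. If $b=0$, the noise is classical. If $b>0$, then $N/\sqrt b$ consists of $n$ modes in the thermal state τ with $\nu_0/b$ photons each. Vacuum noise has $\nu_u=u$. The letter ρ also denotes the joint state of $AB$ and the noise.

The observer holds $B$ and

$$Y=\sqrt\gamma X+N,\qquad [Y_j,Y_k^*]=\kappa\,\delta_{jk},\quad \kappa=c\gamma+b. \tag{4}$$

This describes four channels.

| | Classical noise | Bosonic noise |
|---|---|---|
| Classical signal | Additive Gaussian channel | Coherent states in thermal light |
| Bosonic signal | Random displacement | Beam splitter of transmissivity $\gamma/\kappa$ |

Let $\mathcal M_\gamma$ be the von Neumann algebra generated by $Y$ and the operators on $B$. Let $\rho_\gamma$ be the state induced on it.

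For $0<u<1$ define

$$\langle Z,T\rangle_{\rho,u}=u\,\rho(TZ^*)+(1-u)\,\rho(Z^*T). \tag{5}$$

Let $L^2_u(\rho)$ be the Hilbert space obtained by completing the bounded operators of signal, noise and side information in this inner product. It contains $X_j$, $N_j$ and $Y_j$, as limits of their truncated real and imaginary parts. Squared norms of vectors are summed over components. Since $\|N_j\|^2_{\rho,u}=\nu_u$, the SNR at ordering $u$ is $\gamma/\nu_u$.

The *conditional mean* $\hat X_\rho$ is the orthogonal projection of $X$ on the closure of $\mathcal M_\gamma^n$. Its error is

$$\mathsf{mmse}(\gamma,u)=\inf_{Z\in\mathcal M_\gamma^n}\|X-Z\|^2_{\rho,u}. \tag{6}$$

Such projections are known as generalized conditional expectations [14]. The case $u=1/2$ goes back to Personick [15]. The endpoints correspond to the logarithmic derivatives of [16], and intermediate values to those of [17].

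The mismatched estimator $\hat X_\sigma$ may be unbounded, so we evaluate it through bounded approximations:

$$\mathsf{mse}_\sigma(\gamma,u)=\inf\Big\{\liminf_k\|X-Z_k\|^2_{\rho,u}\;:\;Z_k\in\mathcal M_\gamma^n,\ Z_k\to\hat X_\sigma\text{ in }L^2_u(\sigma)\Big\}. \tag{7}$$

When $\sigma_\gamma$ is faithful, Lemma 1 shows that nothing is gained from the choice of sequence: every sequence in (7) that also converges in $L^2_u(\rho)$ attains the infimum. Otherwise σ does not determine the estimator completely, and (7) takes its most favorable version.

**Theorem 1:** Let ρ and σ be finite-power states of $AB$. For each noise described above,

$$D(\rho\|\sigma)=D(\rho_B\|\sigma_B)+\int_0^\infty\!\!\int_0^1\frac{\mathsf{mse}_\sigma(\gamma,u)-\mathsf{mmse}(\gamma,u)}{\nu_u}\,du\,d\gamma \tag{8}$$

in $[0,\infty]$. If the outer integral stops at $\mathsf{snr}$, the left side becomes $D(\rho_{\mathsf{snr}}\|\sigma_{\mathsf{snr}})$.

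A finite-dimensional system embeds in the lowest levels of one mode. Hence (8) represents the relative entropy of any two density matrices.

*Gaussian channel.* Take $X$ real, $B$ trivial and $\nu_0=\nu_1=1$. Nothing depends on $u$, and (7) is the usual mismatched error, by truncation and Fatou's lemma. The real part of $Y$ has SNR $2\gamma$, so (8) is (1).

*Thermal states.* Let ρ and σ be one-mode thermal states with $x$ and $y>0$ photons. Then

$$\hat X_\sigma=\frac{\sqrt\gamma\,(y+u)}{\gamma(y+u)+\nu_u}\,Y .$$

At each $u$ the problem is that of classical Gaussian laws with variances $x+u$ and $y+u$. The right side of (8) is therefore

$$\int_0^1\Big[\frac{x+u}{y+u}-1-\log\frac{x+u}{y+u}\Big]du=(x-y)\log\Big(1+\frac1y\Big)-g(x)+g(y),$$

which is $D(\rho\|\sigma)$.

*Poisson channel.* Take vacuum noise, trivial $B$, and a classical scalar $X$. Let its laws $P$ and $Q$ be rotation invariant and not concentrated at 0. Then $\rho_\gamma$ and $\sigma_\gamma$ are diagonal in the photon number basis. Their eigenvalues $p_k$ and $q_k$ are the laws of a Poisson count $K$ of intensity $\gamma|X|^2$.

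Put $r_k=p_{k+1}/p_k$ and $s_k=q_{k+1}/q_k$. Coherent states are eigenvectors of $Y$, so the normal equation for $\hat X_\sigma$ is $u\sigma_\gamma Z+(1-u)Z\sigma_\gamma=Y\sigma_\gamma/\sqrt\gamma$. Thus

$$\hat X_\sigma=\sum_k\sqrt{\frac{k+1}{\gamma}}\;\frac{s_k}{u+(1-u)s_k}\,|k\rangle\langle k+1| ,$$

and $\hat X_\rho$ has $r_k$ in place of $s_k$. With $t=u/(1-u)$, the inner integral in (8) becomes

$$\sum_kp_k\frac{k+1}\gamma\int_0^\infty\frac{t\,(r_k-s_k)^2\,dt}{(t+r_k)(t+s_k)^2}=\sum_kp_k\frac{k+1}{\gamma}\,\ell(r_k,s_k).$$

Robbins' formula gives $(k+1)r_k/\gamma=\mathsf E_P[|X|^2\mid K=k]$. Hence (8) reads

$$D(P\|Q)=\int_0^\infty\mathsf E_P\,\ell\big(\mathsf E_P[|X|^2\mid K],\ \mathsf E_Q[|X|^2\mid K]\big)\,d\gamma. \tag{9}$$

This is the formula of [4]. The excess Poisson loss for the intensity is thus a weighted integral of excess squared errors for the amplitude.

## III. Proof

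The plan is to prove a matched identity, apply it to a mixture of ρ and σ, and let the weight of ρ vanish. We use two groups of published facts.

- **(F1)** [18] Relative entropy is lower semicontinuous and does not increase under channels. It is the limit of its restrictions to an increasing generating sequence of subalgebras. The sum $\sum_i\lambda_iD(\rho_i\|\omega)$ is minimized by the mixture $\omega=\sum_i\lambda_i\rho_i$.
- **(F2)** [19] The conditional entropy $S(A|B)=S(\rho_A)-D(\rho_{AB}\|\rho_A\otimes\rho_B)$ is continuous in trace norm if $A$ is finite dimensional. The same holds if $A$ consists of $n$ modes with a bound on the mean photon number. In both cases $B$ is arbitrary.

We state four lemmas and prove them after the theorem.

**Lemma 1:** Suppose that $\sigma_\gamma$ is faithful and (7) is finite. All sequences in (7) that are bounded in $L^2_u(\rho)$ have the same weak limit there. Denoting it again by $\hat X_\sigma$,

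$$\mathsf{mse}_\sigma=\|X-\hat X_\sigma\|^2_{\rho,u}=\mathsf{mmse}+\|\hat X_\rho-\hat X_\sigma\|^2_{\rho,u}.$$

**Lemma 2:** If $\nu_0/\gamma$ and $\nu_1/\gamma$ are replaced by values at least as large, the new observation is obtained from the old one by a channel, and (6) does not decrease.

In particular (6) is monotone in γ. It is also concave in $u$, hence jointly measurable.

Let $\omega=\sum_kp_k|k\rangle\langle k|$ be a state of $n$ modes $a_j$ and of $B$, with total mean photon number $E<\infty$. For $p_k+p_l>0$ put $w_{kl}=\sum_j|\langle k|a_j|l\rangle|^2$. Sums over $k,l$ run over these pairs. Then

$$\sum w_{kl}\,p_l=E,\qquad \sum w_{kl}\,p_k=E+n. \tag{10}$$

Define the Fisher information at ordering $u$ by

$$J_u(\omega)=\sum w_{kl}\,\frac{(p_k-p_l)^2}{up_k+(1-u)p_l}. \tag{11}$$

When $b>0$, we regard $\rho_\gamma$ as a state of the modes $a=Y/\sqrt\kappa$ and of $B$.

**Lemma 3:** For $b>0$ and $\gamma>0$,

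$$\gamma\,\mathsf{mmse}(\gamma,u)=n\nu_u-\frac{\nu_u^2}{\kappa}J_u(\rho_\gamma). \tag{12}$$

**Lemma 4:** For $b>0$ and every finite-power ρ,

$$S(Y|B)_{\rho_{\mathsf{snr}}}=S(\tau)-n\log\Big(1+\frac{c\,\mathsf{snr}}b\Big)+\int_0^{\mathsf{snr}}\!\!\int_0^1\frac{\mathsf{mmse}(\gamma,u)}{\nu_u}\,du\,d\gamma. \tag{13}$$

*Proof (Theorem 1):* For $0<\lambda<1$ put $\rho^\lambda=\lambda\rho+(1-\lambda)\sigma$ and

$$\chi(\gamma)=\lambda D(\rho_\gamma\|\rho^\lambda_\gamma)+(1-\lambda)D(\sigma_\gamma\|\rho^\lambda_\gamma).$$

This is the information that $(Y,B)$ carries about a bit selecting ρ or σ. Let $\chi_B$ be the same quantity for $B$ alone. With subscripts indicating the state used in (6), we first show that

$$\chi(\mathsf{snr})=\chi_B+\int_0^{\mathsf{snr}}\!\!\int_0^1\frac{\mathsf{mmse}_{\rho^\lambda}-\lambda\,\mathsf{mmse}_\rho-(1-\lambda)\,\mathsf{mmse}_\sigma}{\nu_u}\,du\,d\gamma. \tag{14}$$

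Suppose that $b>0$. We have

$$\chi-\chi_B=S(Y|B)_{\rho^\lambda}-\lambda S(Y|B)_\rho-(1-\lambda)S(Y|B)_\sigma .$$

For finite-dimensional $B$ this follows by expanding in entropies, which are all finite. For general $B$ it follows by compressing $B$ to finite dimensions and applying (F2) to the bit and to $Y$. Three applications of Lemma 4 now give (14).

Suppose that $b=0$, and scale so that $\nu_0=\nu_1=1$. Let a superscript δ refer to the noise with $(\nu_0,\nu_1)=(1,1+\delta)$. Lemma 2 gives

$$\mathsf{mmse}(\gamma,u)\le\mathsf{mmse}^\delta(\gamma,u)\le\mathsf{mmse}\Big(\frac\gamma{1+\delta},u\Big),\qquad \chi^\delta(\gamma)\le\chi(\gamma)\le\chi^\delta\big((1+\delta)\gamma\big).$$

A monotone function is continuous almost everywhere. So for each of the three states, $\mathsf{mmse}^\delta\to\mathsf{mmse}$ boundedly and almost everywhere as $\delta\to0$. Both bounds on $\chi(\mathsf{snr})$ therefore tend to the right side of (14).

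Next divide (14) by λ. By (F1),

$$D(\rho_\gamma\|\rho_\gamma^\lambda)\le\chi(\gamma)/\lambda\le D(\rho_\gamma\|\sigma_\gamma).$$

Lower semicontinuity gives $\chi(\gamma)/\lambda\to D(\rho_\gamma\|\sigma_\gamma)$ as $\lambda\downarrow0$. In the same way $\chi_B/\lambda\to D(\rho_B\|\sigma_B)$.

The squared norm is linear in the state. By Pythagoras' theorem in $L^2_u(\sigma)$, the numerator in (14), divided by λ, equals

$$\inf_{Z\in\mathcal M_\gamma^n}\Big\{\|X-Z\|^2_{\rho,u}+\frac{1-\lambda}{\lambda}\|Z-\hat X_\sigma\|^2_{\sigma,u}\Big\}-\mathsf{mmse}_\rho. \tag{15}$$

This is nonnegative and increases as $\lambda\downarrow0$. Testing with the sequences in (7) shows that the infimum is at most $\mathsf{mse}_\sigma$. Conversely, if the infimum stays bounded, approximate minimizers converge to $\hat X_\sigma$ in $L^2_u(\sigma)$. They are then admissible in (7). Hence (15) increases to $\mathsf{mse}_\sigma-\mathsf{mmse}_\rho$, and monotone convergence proves the statement for finite $\mathsf{snr}$.

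It remains to show that $D(\rho_\gamma\|\sigma_\gamma)\to D(\rho\|\sigma)$ as $\gamma\to\infty$. Data processing gives the upper bound. For the lower bound, use Lemma 2 to degrade the observation to $X$ plus classical noise of power $\nu_1/\gamma$.

For a bosonic signal, the degraded states tend to ρ and σ in trace norm, and lower semicontinuity applies. For a classical signal, the same is true after quantization by a finite partition whose boundaries are null under both laws. Refining the partition and using (F1) completes the proof. □

*Proof (Lemma 1):* Let $Z_k$ be a component of the difference of two such sequences, or of two subsequences of one. Then $Z_k\rho_\gamma^{1/2}$ is bounded in Hilbert–Schmidt norm, while $\sigma_\gamma^{1/2}Z_k\to0$ in that norm. Hence $\sigma_\gamma^{1/2}Z_k\rho_\gamma^{1/2}\to0$. (If $\kappa=0$, the densities are bounded operator-valued functions of $y$, and traces include integration over $y$.)

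By faithfulness, left multiplication by $\sigma_\gamma^{1/2}$ has dense range. So $Z_k\rho_\gamma^{1/2}\to0$ weakly, and the same holds for $Z_k^*$. Thus $Z_k\to0$ weakly in $L^2_u(\rho)$, and all weak cluster points coincide.

Weak lower semicontinuity gives $\mathsf{mse}_\sigma\ge\|X-\hat X_\sigma\|^2_{\rho,u}$. By Mazur's lemma, convex combinations of the tails of a sequence converge in both norms, which gives equality. The last identity is Pythagoras' theorem. □

*Proof (Lemma 2):* Let the two ratios increase by $t_0$ and $t_1$. Add $\sqrt{t_1}\,e_j+\sqrt{t_0}\,f_j^*$ to $Y_j/\sqrt\gamma$, where $e_j$ and $f_j$ are independent vacuum modes. The total noise is circular Gaussian with the new parameters, so this realizes the new observation.

Taking the expectation over the added modes fixes $X$ and maps new estimators into $\mathcal M_\gamma^n$. It contracts the norm (5), by the Kadison–Schwarz inequality. □

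*Proof (Lemma 3):* Since $Y$ lies in the closure of $\mathcal M_\gamma^n$, the left side of (12) is the minimum error in estimating $N$.

Let $W(\xi)=\exp\sum_j(\xi_ja_j^*-\bar\xi_ja_j)$, and take $Z^*=W(\xi)\otimes T$ with $T$ acting on $B$. For $G$ linear in $N$ and $N^*$, Wick's rule gives

$$\langle N_je^G\rangle=\langle N_jG\rangle\langle e^G\rangle,\qquad \langle e^GN_j\rangle=\langle GN_j\rangle\langle e^G\rangle .$$

Using also $[a_j,W(\xi)]=\xi_jW(\xi)$, we obtain

$$\langle Z,N_j\rangle_{\rho,u}=\frac{\nu_u}{\sqrt\kappa}\,\xi_j\,\rho(Z^*)=\frac{\nu_u}{\sqrt\kappa}\operatorname{Tr}\big(Z^*[\rho_\gamma,a_j]\big). \tag{16}$$

By finite power, the outer expressions are normal functionals of $Z^*$. They therefore agree on all of $\mathcal M_\gamma$.

In an eigenbasis of $\rho_\gamma$ we have $\|Z\|_{\rho,u}^2=\sum|Z_{kl}|^2(up_k+(1-u)p_l)$. By (16), the projection of $N_j$ has matrix elements

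$$\frac{\nu_u}{\sqrt\kappa}\,\frac{p_k-p_l}{up_k+(1-u)p_l}\,\langle k|a_j|l\rangle .$$

The projection of $N$ thus has squared norm $\nu_u^2J_u(\rho_\gamma)/\kappa$. Subtract this from $\|N\|_{\rho,u}^2=n\nu_u$. □

*Proof (Lemma 4):* Suppose first that $B$ is finite dimensional and that the signal has bounded amplitude or bounded photon number. The matrix-valued characteristic function of the output is

$$\Phi_\gamma(\xi)=\operatorname{Tr}_Y[\rho_\gamma W(\xi)]=\Phi\big(\sqrt{\gamma/\kappa}\,\xi\big)\,e^{-\nu_{1/2}|\xi|^2/\kappa},$$

where the characteristic function Φ of the input has bounded derivatives of all orders. So $\Phi_\gamma$ is a $C^1$ curve in Schwartz space for $\gamma>0$. The Weyl transform identifies Schwartz functions with Schwartz operators, which have all moments and embed continuously in the trace class [20]. Hence $\rho_\gamma$ is $C^1$ in trace norm.

Differentiation gives

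$$\gamma\kappa\,\partial_\gamma\Phi_\gamma=\Big(\frac b2\,\xi\cdot\nabla+\nu_{1/2}|\xi|^2\Big)\Phi_\gamma ,$$

where ∇ is the real gradient. Put $\mathcal D[V]\omega=V\omega V^*-\frac12(V^*V\omega+\omega V^*V)$. On characteristic functions, $\sum_j\mathcal D[a_j]$ acts as $-\frac12(\xi\cdot\nabla+|\xi|^2)$, and $\sum_j\mathcal D[a_j^*]$ acts as $\frac12(\xi\cdot\nabla-|\xi|^2)$. Therefore

$$\gamma\kappa\,\partial_\gamma\rho_\gamma=-\sum_j\big(\nu_1\mathcal D[a_j]+\nu_0\mathcal D[a_j^*]\big)\rho_\gamma. \tag{17}$$

For $r>0$ let $S_r(\omega)=\operatorname{Tr}[r\log r-(\omega+r)\log(\omega+r)]$. This increases to $S(\omega)$ as $r\downarrow0$. Since $\log(\rho_\gamma+r)$ is bounded, (17) gives

$$\gamma\kappa\frac{d}{d\gamma}S_r(\rho_\gamma)=-\sum w_{kl}\Big[\nu_1p_l\log\frac{p_l+r}{p_k+r}+\nu_0p_k\log\frac{p_k+r}{p_l+r}\Big]. \tag{18}$$

We use the elementary identity

$$\ell(p,q)=\int_0^1\frac{u\,(p-q)^2}{uq+(1-u)p}\,du. \tag{19}$$

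Each of the two terms in the bracket of (18) is bounded in modulus by its value at $r=0$. By (19) and (10), the sum of these moduli is at most

$$\int_0^1\nu_uJ_u(\rho_\gamma)\,du+2\nu_1(2E+n).$$

This is locally bounded in γ, because $\nu_uJ_u\le n\kappa$ by (12). So the right side of (18) converges locally boundedly as $r\downarrow0$. By (19), (10) and (12), its limit is

$$nb-\int_0^1\nu_uJ_u(\rho_\gamma)\,du=-nc\gamma+\gamma\kappa\int_0^1\frac{\mathsf{mmse}(\gamma,u)}{\nu_u}\,du .$$

Since $\rho_B$ does not depend on γ, it follows that for $0<\gamma_1<\gamma_2$,

$$\Big[S(Y|B)_{\rho_\gamma}+n\log\kappa\Big]_{\gamma_1}^{\gamma_2}=\int_{\gamma_1}^{\gamma_2}\!\!\int_0^1\frac{\mathsf{mmse}(\gamma,u)}{\nu_u}\,du\,d\gamma. \tag{20}$$

Now let ρ be any finite-power state. Compress it to amplitude or photon number at most $m$, compress $B$ to increasing finite-dimensional subspaces with dense union, and normalize. At fixed γ, the outputs $\omega_m$ tend to $\omega=\rho_\gamma$ in trace norm and in mean photon number. The left side of (20) converges by (F2). The integrand on the right is at most $n/\gamma$. By (12), it therefore suffices to prove that $J_u(\omega_m)\to J_u(\omega)$.

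The Powers–Størmer inequality gives $\omega_m^{1/2}\to\omega^{1/2}$ in Hilbert–Schmidt norm. Hence the vectors $(a_j\omega_m^{1/2})_j$ and $(a_j^*\omega_m^{1/2})_j$ converge weakly to their counterparts for ω. Their norms converge too, so they converge strongly.

Let $\mu_m$ be the measure on $[0,1]^2$ with mass $w_{kl}(p_k+p_l)$ at $(p_k,p_l)$, computed for $\omega_m$. Its moments are sums of terms $\operatorname{Tr}(\zeta^*\omega_m^i\zeta\,\omega_m^{i'})$, with $\zeta=a_j\omega_m^{1/2}$ or $\zeta=(a_j^*\omega_m^{1/2})^*$. So $\mu_m$ converges weakly to the corresponding measure μ for ω, which has no mass at the origin. Finally,

$$J_u(\omega_m)=\int\frac{(p-q)^2}{(p+q)(up+(1-u)q)}\,d\mu_m(p,q).$$

The integrand is bounded, and continuous away from the origin. This proves the convergence, and hence (20) for ρ.

Beam splitters and displacements are strongly continuous in their parameters, so $\rho_\gamma\to\tau\otimes\rho_B$ in trace norm as $\gamma\to0$. Letting $\gamma_1\to0$ in (20) and using (F2) gives (13). □

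## IV. Entropy and Mutual Information

The matched identity gives quantum versions of the I-MMSE relation and of [1, Th. 2].

**Theorem 2:** Let the signal have finite power and the noise be bosonic.

(a) For a classical signal without side information, the Holevo information is

$$I(X;Y)=\int_0^{\mathsf{snr}}\!\!\int_0^1\frac{\mathsf{mmse}(\gamma,u)}{\nu_u}\,du\,d\gamma. \tag{21}$$

It is concave in $\mathsf{snr}$.

(b) For a bosonic signal and side information $BC$,

$$I(A;C|B)=\int_0^\infty\!\!\int_0^1\frac{\|\hat X_{BC}-\hat X_B\|^2_{\rho,u}}{\nu_u}\,du\,d\gamma, \tag{22}$$

where $\hat X_{BC}$ and $\hat X_B$ are the conditional means given $(Y,B,C)$ and $(Y,B)$.

*Proof:* Given $X$, the output is a displacement of τ. Thus $I(X;Y)=S(Y)-S(\tau)$, and (21) is (13) with $c=0$. Concavity follows from Lemma 2.

For (b), subtract (13) with side information $BC$ from (13) with side information $B$. By Pythagoras' theorem, the difference of the two errors is the numerator in (22). As $\mathsf{snr}\to\infty$ the output state tends to the input state with bounded photon number, so (F2) applies. □

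For Gaussian $X$, (21) reduces to (3). Concavity of the output entropy in the transmissivity of a pure-loss channel was shown in [21]. Formula (22) exhibits the deficit in strong subadditivity as the integrated value of $C$ for estimating the signal.

## V. Fisher Information

Classical least-squares arguments can be applied to one ordering at a time. Note that $\mathsf{mmse}(0,u)$ is the error in estimating $X$ from $B$ alone.

**Theorem 3:** For every finite-power state of $n$ modes $A$ and a system $B$,

$$n\int_0^1\log\frac{en}{J_u(\rho)}\,du\;\le\;S(A|B)\;\le\;n\int_0^1\log\frac{e\,\mathsf{mmse}(0,u)}{n}\,du. \tag{23}$$

Both bounds are equalities for every one-mode thermal state and every two-mode squeezed vacuum.

Up to normalization, $\int_0^1J_u\,du$ is the Fisher information of [7]. By Jensen's inequality, the lower bound strengthens the isoperimetric inequality $S(A|B)\ge n\log(en/\int_0^1 J_u\,du)$ of [22], [23]. That inequality is strict for every thermal state.

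*Proof:* Use vacuum noise. We claim that for $\gamma\ge0$,

$$\frac{n^2}{J_u(\rho)+n\gamma/u}\le\mathsf{mmse}(\gamma,u)\le\frac{n^2}{n^2/\mathsf{mmse}(0,u)+n\gamma/u}. \tag{24}$$

For the upper bound, take the best convex combination of $Y/\sqrt\gamma$ and the estimate from $B$. Their errors are orthogonal.

The lower bound follows van Trees' argument. In an eigenbasis of ρ, let $\Lambda_j\in L^2_u(\rho)$ have matrix elements

$$\frac{p_k-p_l}{up_k+(1-u)p_l}\,\langle k|X_j|l\rangle .$$

Then $\|\Lambda\|_{\rho,u}^2=J_u(\rho)$, and $\langle X,\Lambda\rangle_{\rho,u}=n$ by (10). For $Z$ as in (16), averaging over the noise gives $\langle Z,\Lambda_j\rangle_{\rho,u}=\sqrt{\gamma/\kappa}\,\xi_j\,\rho(Z^*)$.

By (16), the vector $\Lambda-\sqrt\gamma N/u$ is therefore orthogonal to $\mathcal M_\gamma^n$. Its squared norm is $J_u(\rho)+n\gamma/u$, and its inner product with $X-\hat X_\rho$ is $n$. The Cauchy–Schwarz inequality proves (24).

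Insert either bound of (24) in (13), writing β for $J_u(\rho)$ or $n^2/\mathsf{mmse}(0,u)$. The resulting bound on $S(Y|B)$ is

$$n\int_0^1\log\frac{1+n\,\mathsf{snr}/(u\beta)}{1+\mathsf{snr}}\,du .$$

As $\mathsf{snr}\to\infty$, the integrand moves monotonically from 0 to $\log(n/(u\beta))$. This limit is integrable, since (24) and (10) give

$$\frac{n^2}{E+n}\le\frac{n^2}{\mathsf{mmse}(0,u)}\le J_u(\rho)\le\frac{E+n}{u(1-u)} .$$

Now (23) follows from (F2) and $\int_0^1\log(1/u)\,du=1$.

For a thermal state with $x$ photons, $\mathsf{mmse}(0,u)=1/J_u=x+u$. For a two-mode squeezed vacuum with $x$ photons per mode, $1/J_u=u(1-u)/(x+1-u)$. This error is attained by a multiple of the creation operator of $B$. In both cases the two bounds coincide. □

## VI. Estimation by Measurement

For $u\ne1/2$ the conditional mean of an observable is in general not Hermitian,, and its error is not that of a measurement. We now compare the two kinds of error.

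Let $A$ and $B$ be finite dimensional, let ρ and σ be positive definite states, and put

$$\Delta=D(\rho\|\sigma)-D(\rho_B\|\sigma_B).$$

A Hermitian $H$ on $A$ with $\|H\|\le1$ is to be estimated from $B$. Write $\rho_H=\operatorname{Tr}_A(H\rho)$ and $K_{\omega,u}Z=u\omega Z+(1-u)Z\omega$. The conditional mean and the excess error are

$$Z_\rho(u)=K_{\rho_B,u}^{-1}\rho_H,\qquad \mathsf e(u)=\|Z_\rho(u)-Z_\sigma(u)\|^2_{\rho,u}. \tag{25}$$

Measuring $Z_\sigma(1/2)$ is optimal under σ among all measurements on $B$ [15]. So $\mathsf e(1/2)$ is the regret of an experimenter who believes σ.

**Theorem 4:** There are absolute constants $C_1,C_2>0$ with the following properties.

(a) $\int_0^1\mathsf e(u)\,du\le2\Delta$.

(b) $\mathsf e(1/2)\le C_1\Delta\log(2+1/\Delta)$.

(c) For every sufficiently small $\delta>0$ there is an instance with $\Delta\le\delta$ and $\mathsf e(1/2)\ge C_2\,\delta\log(1/\delta)$.

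For trivial $B$, (a) is Pinsker's inequality, so its constant is optimal. When Δ is a conditional mutual information, a direct use of the recovery theorem [24] gives only order $\sqrt\Delta$ in (b).

The inequalities in the next lemma express the operator convexity of relative entropy along lines, which was exploited in [25].

**Lemma 5:** Let $\omega,\pi$ be positive definite matrices, with $-\omega\le\omega'\le\omega$ and $-\pi\le\pi'\le\pi$. Put $f(\theta)=D(\omega+\theta\omega'\|\pi+\theta\pi')$. Then

$$f''(0)=\int_0^1\|K_{\omega,u}^{-1}\omega'-K_{\pi,u}^{-1}\pi'\|^2_{\omega,u}\,du, \tag{26}$$

and for $|\theta|<1$,

$$\theta^2f''(0)\le f(\theta)+f(-\theta)-2f(0)\le\frac{\theta^2}{1-\theta^2}f''(0). \tag{27}$$

*Proof:* In this proof $\langle\cdot,\cdot\rangle$ is the Hilbert–Schmidt inner product. The derivative of the logarithm at ω is $L_\omega=\int_0^1K_{\omega,u}^{-1}du$. By the symmetry of the third derivative of $\operatorname{Tr}\pi\log\pi$,

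$$f''(0)=\langle\omega',L_\omega\omega'\rangle-2\langle\omega',L_\pi\pi'\rangle-\frac d{dr}\Big|_{r=0}\langle\pi',L_{\pi+r\omega}\pi'\rangle .$$

The last term, with its sign, is $\int_0^1\langle K_{\pi,u}^{-1}\pi',K_{\omega,u}K_{\pi,u}^{-1}\pi'\rangle\,du$. Completing the square gives (26).

Applying (19) to pairs of eigenvalues gives the representation of [10],

$$D(\omega\|\pi)=\operatorname{Tr}(\omega-\pi)+\int_0^1u\,\langle\omega-\pi,M_u^{-1}(\omega-\pi)\rangle\,du,\qquad M_uZ=u\pi Z+(1-u)Z\omega .$$

Along our line the inner product has the form $\langle x+\theta y,(M+\theta M')^{-1}(x+\theta y)\rangle$, with $-M\le M'\le M$. This is an affine function of θ plus $\theta^2\langle z,(M+\theta M')^{-1}z\rangle$, where $z=y-M'M^{-1}x$. Now (27) follows from

$$2M^{-1}\le(M+\theta M')^{-1}+(M-\theta M')^{-1}\le\frac{2M^{-1}}{1-\theta^2}. \qquad\square$$

*Proof (Theorem 4):* **(a)** Measure $A$ with effects $(1\pm\theta H)/2$, and apply Lemma 5 with $(\omega,\omega',\pi,\pi')=(\rho_B,\rho_H,\sigma_B,\sigma_H)$. Data processing gives

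$$2\Delta\ge f(\theta)+f(-\theta)-2f(0)\ge\theta^2\int_0^1\mathsf e(u)\,du .$$

Let $\theta\uparrow1$.

**(b)** For complex $u$ with $0<\operatorname{Re}u<1$,

$$Z_\sigma(u)=\int_0^\infty e^{-tu\sigma_B}\,\sigma_H\,e^{-t(1-u)\sigma_B}\,dt .$$

We have $\sigma_H=\sigma_B^{1/2}T\sigma_B^{1/2}$ with $\|T\|\le1$. The Cauchy–Schwarz inequality therefore bounds the operator norm by $\frac12[\operatorname{Re}u\,(1-\operatorname{Re}u)]^{-1/2}$. The same bound holds for ρ. Thus $V=Z_\rho-Z_\sigma$ is analytic on $|u-\frac12|\le\frac14$, with $\|V\|_{\rho,1/2}\le3$ there.

Let $V_m$ be its Taylor polynomial at $1/2$ of degree less than $m$. On $I=[3/8,5/8]$, Cauchy's estimates give $\|V-V_m\|_{\rho,1/2}\le6\cdot2^{-m}$. The Legendre polynomials satisfy $\sum_{k<m}(2k+1)P_k(0)^2\le2m$. Expanding $V_m$ in these polynomials, rescaled to $I$, gives

$$\mathsf e(1/2)=\|V_m(1/2)\|^2_{\rho,1/2}\le\frac{2m}{|I|}\int_I\|V_m\|^2_{\rho,1/2}\,du\le2m\Big(\frac{64}3\Delta+72\cdot4^{-m}\Big).$$

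The last step uses (a) and the inequality $\|\cdot\|^2_{\rho,1/2}\le\frac43\|\cdot\|^2_{\rho,u}$ on $I$. Take $m=\lceil\log_4(2+1/\Delta)\rceil$, or let $m\to\infty$ if $\Delta=0$.

**(c)** We construct an excess error with a narrow peak at $u=1/2$.

Let $d$ be odd and $m=4d$. Let $R$ be the adjacency matrix of the cycle on $|0\rangle,\dots,|m-1\rangle$. The system $B'$ has these basis vectors and one more, $|*\rangle$. For $0\le s\le1$ and $v\in\mathbb C^m$ with $\|v\|\le1/2$, put

$$\omega_s=\frac{(1-R/4+s|0\rangle\langle0|)\oplus1}{2m+3},\qquad G=\frac{|v\rangle\langle*|+|*\rangle\langle v|}{2m+3}.$$

Then $-\omega_s\le G\le\omega_s$ and $\operatorname{Tr}(\omega_0+\omega_1)=1$. Let $A$ and $C$ be bits, and let $B=B'C$. For $0<\epsilon<1$ set

$$\rho=\frac12\sum_{x=\pm1}\sum_{s=0,1}|x\rangle\langle x|\otimes(\omega_s+\epsilon xG)\otimes|s\rangle\langle s|,\qquad \sigma=\rho_{AB'}\otimes\frac{1_C}2,\qquad H=x .$$

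Then $\Delta=I(A;B'C)-I(A;B')$, and $Z_\sigma$ is the conditional mean given $B'$ alone.

Put $M_s=1-uR/4+su|0\rangle\langle0|$ on $\mathbb C^m$. Subtracting the squared norms of the two conditional means gives

$$\mathsf e(u)=\epsilon^2\Gamma(u),\qquad \Gamma(u)=\frac{\beta(u)+\beta(1-u)}{2m+3},\qquad \beta(u)=\langle v|M_0^{-1}+M_1^{-1}-2M_{1/2}^{-1}|v\rangle .$$

By the Sherman–Morrison formula,

$$\beta(u)=\frac{u^2h\,|\phi(u)|^2}{(2+uh)(1+uh)},\qquad \phi(u)=\langle0|M_0^{-1}|v\rangle,\quad h=\langle0|M_0^{-1}|0\rangle\in[2/3,2].$$

Hence $\beta\le|\phi|^2$ and $\beta(1/2)\ge|\phi(1/2)|^2/36$.

Define $z=z(u)\in[0,1/3)$ by $z/(1+z^2)=u/4$. The Green function of the cycle is

$$\langle0|M_0^{-1}|j\rangle=\frac{1+z^2}{(1-z^2)(1-z^m)}\,(z^j+z^{m-j}),\qquad 0\le j<m. \tag{28}$$

The prefactor lies in $[1,2]$. With $z_*=z(1/2)$ and the Chebyshev polynomial $T_d$, let

$$p(z)=\frac{T_d(z-z_*)}{d\,(z-z_*)}=\sum_{j<d}c_jz^j .$$

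Then $|p(z_*)|=1$, and $|p(z)|\le\min\{1,1/(d|z-z_*|)\}$ on $[0,1/3]$. Also $\sum|c_j|\le[(1+\sqrt2)(1+z_*)]^d\le3^d$.

Choose $v=\alpha\sum c_j|j\rangle$ with $\alpha=3^{-d}/2$. By (28), $\phi/\alpha$ is the prefactor times the sum of $p(z)$ and an error of modulus at most $9^{-d}$. Since $du\le4\,dz$, there is an absolute constant $C_3$ such that

$$\Gamma(1/2)\ge\frac{d\,\eta_d}{72},\qquad \int_0^1\Gamma\,du\le C_3\,\eta_d,\qquad \eta_d=\frac{\alpha^2}{d(2m+3)}. \tag{29}$$

Apply Lemma 5 with $\pi=\omega$ and $\pi'=0$ to the two mutual informations in Δ. In each case $f''(0)\le1$, since it is the averaged squared norm of a conditional mean of $H$ at $\epsilon=1$. The difference of the two second derivatives is $\int_0^1\Gamma\,du$. For $\epsilon^2\le\eta_d$, (27) therefore gives

$$\Delta\le\frac{\epsilon^2}2\Big(\int_0^1\Gamma\,du+\frac{\epsilon^2}{1-\epsilon^2}\Big)\le C_4\,\epsilon^2\eta_d,\qquad C_4=C_3+1 .$$

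Given small δ, take the largest odd $d$ with $C_4\eta_d^2\ge\delta$, and put $\epsilon^2=\delta/(C_4\eta_d)$. Then $\Delta\le\delta$ and $\mathsf e(1/2)\ge d\delta/(72C_4)$. Since $\log(1/\eta_d)=O(d)$, the number $d$ is at least a constant multiple of $\log(1/\delta)$. □

The same example shows that Theorem 1 fails for the measured error, even up to a constant factor. Regard $x$ as a classical signal in classical noise, and let $\bar x=\mathsf E[x|Y]$. Given $Y$, the blocks of the state of $B$ are $\omega_s+\epsilon\bar xG$, and those of its correlation with $x-\bar x$ are $\epsilon(1-\bar x^2)G$. For fixed $d$, the excess error is therefore

$$\epsilon^2\,\mathsf E[(1-\bar x^2)^2]\,\big(\Gamma(u)+O(\epsilon)\big),$$

uniformly in γ and $u$. By Theorem 1, the ratio of its SNR integral at $u=1/2$ to Δ tends to $\Gamma(1/2)/\int_0^1\Gamma\,du$ as $\epsilon\to0$. By (29), this ratio is unbounded in $d$.

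## VII. Conclusion

For finite-power classical and bosonic signals, quantum relative entropy is the integrated cost of least-squares estimation under the wrong state, averaged over operator orderings. The Gaussian and Poisson formulas resemble each other because both are cases of this identity.

The quadratic errors involved are those of operator estimators. For bounded observables, passing to a measurement costs at most a logarithmic factor in the conditional Pinsker bound, and that factor is necessary. Squeezed noise, amplifying channels and continuous-time filtering have not been treated here.
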